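# An Entropy Threshold for the Optimal Classes of Databases with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Toumani query a database with missing values through its most-compliant or its most-probable classes of possible worlds. We determine how accurate these classes can be when the $n$ tuples are really sampled from the missingness graph. Our graphs have $d\to\infty$ attributes, values missing at random, bounded degree, local probabilities bounded away from zero, linearly many non-uniform incomplete attributes, and a log-likelihood of variance $O(d)$.

For both semantics, and every compliance distance named in their paper, the largest error of an optimal class on a count query equals the number of underlying tuples that have no duplicate, up to $o(n)$ and with high probability. A query fixed before the data are seen attains this error, although a randomly drawn world answers it to within $O(\sqrt n)$. Hence, either semantics is consistent exactly when $(\ln n-H)/\sqrt d\to\infty$, where $H=\Theta(d)$ is the entropy of a tuple. For i.i.d. biased bits that go missing independently, we compute the bias below the threshold. For most-probable classes it has a jump.

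## 1 Introduction

An observed database (DB) $D^\star$ with missing values stands for an underlying DB $D$ that we cannot see. Bertossi and Toumani [1] assume that the data are sampled from a Bayesian network, the *missingness graph* (MG). They group the completions of $D^\star$ that agree as bags into *classes*, and answer queries on optimal classes of two kinds. A *most-probable class* (MP-class) has the largest total probability. A *most-compliant class* (MC-class) has the empirical distribution closest to that of the MG.

**Example 1.** Let $A$ be fully observed and uniform on $\{a_1,a_2,a_3\}$. Let $C$ be an independent bit that equals $1$ with probability $1/3$ and goes missing independently. Measure compliance by the KL-divergence.

If $D^\star$ has three copies of $(a_1,\mathsf{na})$, both semantics fill in two zeros and a one, which is the right proportion. If $D^\star$ consists of $(a_1,\mathsf{na})$, $(a_2,\mathsf{na})$ and $(a_3,\mathsf{na})$, both fill in three zeros. ■

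So the semantics can be accurate or biased, depending on how much the rows overlap. With many attributes the overlaps are intricate, as in our running example.

**Example 2.** Fix $0<\pi<1/2$ and $0<\varepsilon<1$. The MG $\mathcal B_d(\pi,\varepsilon)$ has $d$ independent bits, each equal to $1$ with probability $\pi$. Each cell goes missing independently with probability $\varepsilon$. A fraction $\pi$ of the missing cells should be filled with ones. ■

It is shown in [1] that an MC-class can be computed in polynomial time for every convex-separable distance, while class probabilities are #P-hard. One may hope to get more accurate answers by choosing the distance well, or by paying for the harder semantics. This raises two questions: (a) *How many tuples do the optimal classes need to answer count queries correctly?* (b) *Does either choice lower that number?*

We answer them for *regular* MGs (Definition 4), those with the properties listed in the abstract, and for *standard* distances (Definition 3), which include all those named in [1]. Our contributions are these:

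1. We find the worst error of every optimal class. Up to $o(n)$, it is the number of unduplicated tuples of $D$, and one data-independent query attains it.

2. We obtain a necessary and sufficient condition for consistency. Roughly $e^H$ tuples are needed, for both semantics and all standard distances.

3. We show that an exponential factor below this threshold, the counts of an attribute together with its parents already have mean error $\Omega(n)$.

4. We compute the limiting fraction of imputed ones in Example 2 below the threshold, except at one critical size for MP-classes. The two semantics differ there.

The results are asymptotic in the number of attributes. We do not treat values missing not at random, or a fixed schema with growing domains.

Section 2 fixes notation, and Section 3 introduces the assumptions. Sections 4, 5 and 6 present the results. Sections 7 and 8 contain related work and conclusions. The proofs are in the appendices.

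## 2 Background and Preliminaries

**Missingness Graphs.** We consider one relation with attributes $A_1,\dots,A_d$ over finite domains. The set of all complete tuples is $T$. An MG [1, 13] is a Bayesian network on the attributes and on one missingness indicator for each partially observed attribute. Indicators are not parents of attributes.

A sample gives a true tuple $X$, with distribution $p$ on $T$, and an observed tuple $Y$, which shows $\mathsf{na}$ where an indicator is $1$. The MG is *missing at random* (MAR) if all parents of indicators are indicators or fully observed attributes.

The *surprisal* of $t\in T$ is $\sigma(t):=-\ln p(t)$, and the *entropy* is $H:=\mathbb E\,\sigma(X)$. We draw $n$ independent samples, the *rows*, and obtain $D=(x_1,\dots,x_n)$ and $D^\star=(y_1,\dots,y_n)$. The expected multiplicity of $t$ is $\lambda_t:=np(t)$.

**Worlds and Classes.** The *block* $B_i\subseteq T$ is the set of completions of $y_i$. It carries the distribution $M_i(t):=\Pr[X=t\mid Y=y_i]$. A *world* picks one tuple from each block, independently according to the $M_i$. Given $D^\star$, the underlying DB is distributed as a random world.

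A *class* consists of the worlds with the same vector $k\in\mathbb N^T$ of multiplicities, and we identify it with $k$. The class of $D$ is $k^D$. An MP-class maximizes the total probability of its worlds. An MC-class minimizes a given distance from $k/n$ to $p$.

**Count Queries.** A *count query* is a selection condition $Q\subseteq T$, with answer $k(Q):=\sum_{t\in Q}k_t$. The *error* of $k$ on $Q$ is $|k(Q)-k^D(Q)|$.

**Asymptotics.** We let $d\to\infty$ and $n=n(d)\to\infty$. "W.h.p." means with probability tending to $1$. A quantity is $o(n)$ w.h.p. for every optimal class if its largest absolute value over those classes, divided by $n$, tends to $0$ in probability. *Almost all* means all but $o(n)$. By Markov's inequality, a property that each single row has w.h.p. is w.h.p. shared by almost all rows.

## 3 Standard Distances and Regular MGs

**Definition 3.** A distance is *standard* if it has one of the forms

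$$\sum_{t\in T}p(t)\,f(k_t/\lambda_t)\qquad\text{or}\qquad\sum_{t\in T}|k_t/n-p(t)|^\alpha,$$

for a fixed strictly convex $f:[0,\infty)\to\mathbb R$ or a fixed $\alpha\in[1,\infty)$. ■

This covers the KL, Hellinger, total variation and $L^\alpha$ distances, and the $\chi^2$-statistic with its $p$-value order. In [1] the sums run over the union of the blocks, which changes them by a term independent of $k$. From now on a standard distance is fixed, and an *optimal class* is an MC-class or an MP-class.

**Definition 4.** A sequence of MGs with $d\to\infty$ attributes is *regular* if there are constants $\eta,\Gamma>0$ such that:

(a) Each MG is MAR, each node has at most $\Gamma$ neighbours, and each entry of each local distribution is at least $\eta$.

(b) At least $\eta d$ attributes are *skewed*. An attribute is skewed if it is partially observed and some two tuples that differ only in it have surprisals at least $\eta$ apart.

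(c) $\operatorname{Var}\sigma(X)\le\Gamma d$. ■

Domains then have at most $1/\eta$ values, and $H=\Theta(d)$.

**Example 5.** (ex. 2 cont.) The MGs $\mathcal B_d(\pi,\varepsilon)$ are regular. So are all networks of bounded depth that satisfy (a) and (b). Indeed, $\sigma(X)$ is then a sum of $d$ bounded terms, each correlated with boundedly many others. ■

**Remark 6. (a baseline)** Let $Q$ be fixed in advance, and draw one world at random from the blocks. Its answer and the true answer are both $\mathrm{Bin}(n,p(Q))$. Its expected error is therefore at most $\sqrt n$, for every MG and every $d$. ■

## 4 The Error of Optimal Classes

Let $U$ be the number of rows whose true tuple occurs only once in $D$. Consider the query

$$Q^\dagger:=\{t:\sigma(t)>\theta\},\qquad\theta:=\max\{\ln n+d^{1/4},\;H-d^{3/5}\}.$$

It compares a sum of $d$ table look-ups with a constant, and depends only on the MG and $n$.

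**Theorem 7.** (exact error) For regular MGs and a standard distance, w.h.p. every optimal class $k$ satisfies:

(a) $k(Q^\dagger)=o(n)$, whereas the true answer is $k^D(Q^\dagger)=U+o(n)$.

(b) $\max_{Q\subseteq T}|k(Q)-k^D(Q)|\le U+o(n)$.

Moreover, $U=n\Pr[\sigma(X)>\ln n]+o(n)$ w.h.p. ■

Call a semantics *consistent* if, for every sequence of count queries fixed in advance, w.h.p. all its optimal classes have error $o(n)$.

**Corollary 8.** (entropy threshold) Under the same assumptions, each of the two semantics is consistent if and only if

$$\frac{\ln n-H}{\sqrt d}\longrightarrow+\infty .$$

If this ratio tends to $-\infty$, then w.h.p. $Q^\dagger$ selects almost all tuples of $D$ and almost none of any optimal class. ■

For a sense of scale, $50$ independent bits with $\pi=1/3$ have $e^H\approx7\cdot10^{13}$. The lower bound applies to *every* optimal class, so enumerating the classes and choosing among them cannot avoid it. It also applies where the algorithm of [1] is efficient, since the blocks have size polynomial in $n$ whenever $\ln n=\Omega(d)$.

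The lower bound comes from the following statement.

**Proposition 9.** For regular MGs there are constants $c_0,C_0>0$ with the following property. Let $a,s$ be deterministic sequences, put $\gamma:=C_0s^2/d$, and suppose that

$$d^{3/5}\le s\le c_0d,\qquad|a-H|\le s,\qquad a\ge\ln n+2\gamma .$$

Then w.h.p. every optimal class has only $o(n)$ tuples of surprisal greater than $a+2\gamma$. ■

The idea is that a typical block reaches surprisal $a$ with probability at least $e^{-\gamma}$. For MC-classes, this gives almost every row an unused tuple at that level, and any rarer tuple would be traded for it. For MP-classes, we must control the probability of a whole class, which is a normalized permanent. Lemma 17 bounds it to a precision of $O(d)$ per row, and this suffices. See Appendices B and C.

**Remark 10. (on the assumptions)** Skewness cannot be dropped. Take $\pi=1/2$ and $n=d$ in Example 2. The blocks are w.h.p. pairwise disjoint, so all classes tie under both semantics, including $k^D$.

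For MP-classes, MAR cannot be dropped either. Take $\pi=1/3$ and $n=d$, and hide ones with probability $1/2$ and zeros with probability $1/4$. The blocks are uniform and w.h.p. disjoint, so again $k^D$ is an MP-class. ■

## 5 Local Queries

The query $Q^\dagger$ reads all attributes, but the bias also shows in short queries. A *local query* fixes the values of one attribute and of its parents. There are $\Theta(d)$ of them, and their answers are the counts from which the attributes' local distributions are estimated.

**Theorem 11.** For regular MGs and a standard distance there is $c>0$ such that, for each fixed $\delta\in(0,1]$, the following holds. If $\ln n\le H-\delta d$, then w.h.p. every optimal class has mean error at least $c\delta n$ over the local queries. ■

The proof, in Appendix D, uses that the total surprisal of a DB is a linear combination of its local counts.

**Remark 12. (a non-separable distance)** One could instead minimize $\sum_Q|k(Q)/n-p(Q)|$, with the sum over the local queries. Since $D$ is a world, the minimizers have expected mean error $O(\sqrt n)$ on these queries.

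However, this minimization is NP-hard for the network $A\leftarrow C\to B$ with unrestricted domains and local distributions. Take three two-way margins that agree on their one-way margins. Let $D^\star$ list the $AB$-margin with $C$ missing, and read the local distributions off the other two. Distance zero is attainable exactly when a nonnegative integer table with these margins exists, which is NP-complete to decide [10]. ■

## 6 The Bias below the Threshold

We return to $\mathcal B_d(\pi,\varepsilon)$. Let $h$ be the binary entropy in nats, so $H=d\,h(\pi)$. Put

$$\mathrm{kl}(u):=u\ln\frac u\pi+(1-u)\ln\frac{1-u}{1-\pi},\qquad q(u):=(1-\varepsilon)\pi+\varepsilon u .$$

The *density* of a tuple is its fraction of ones. A semantics *imputes at rate $u$* if w.h.p., in each of its optimal classes, almost all tuples have density $q(u)+o(1)$. A fraction $u+o(1)$ of the missing cells is then filled with ones. The correct rate is $\pi$.

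**Theorem 13.** (limiting bias) Consider $\mathcal B_d(\pi,\varepsilon)$ with $(\ln n)/d\to R\in[0,h(\pi))$.

(a) For every standard distance, the MC-semantics imputes at rate

$$u_R:=\min\{u\ge0:h(q(u))\ge R\}.$$

(b) Let $u_0\in(0,\pi)$ be the unique solution of

$$\frac u{1-u}=\frac\pi{1-\pi}\cdot\frac{q(u)}{1-q(u)},$$

and let $R_c\in(0,h(\pi))$ be the unique solution of

$$\min_{0\le u\le1}\big[\varepsilon\,\mathrm{kl}(u)+(h(q(u))-R_c)^+\big]=-\varepsilon\ln(1-\pi).$$

The MP-semantics imputes at rate $0$ if $R<R_c$, and at rate $\max\{u_0,u_R\}$ if $R>R_c$. ■

Here and below, $u_0$ always denotes the constant in (b), not the value of $u_R$ at $R=0$. The proof is in Appendix E.

**Example 14.** (ex. 5 cont.) For $\pi=1/3$ and $\varepsilon=1/2$ we get $u_0=(4-\sqrt{13})/3$, and the following rounded rates. The last line comes from Theorem 7(b).

| $R$ | MC-classes | MP-classes |
|---|---|---|
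| below $0.393$ | $0$ | $0$ |
| $0.393$ to $0.451$ | $0$ | $0.131$ |
| $0.451$ to $0.542$ | rises from $0$ to $0.131$ | $0.131$ |
| $0.542$ to $0.637$ | rises from $0.131$ to $1/3$ | same as MC |
| above $0.637$ | $1/3$ | $1/3$ |

The MP-rate jumps at $R_c\approx0.393$, and then stays constant over an exponential range of DB sizes. ■

## 7 Related Work

The two semantics are due to Bertossi and Toumani [1], and to an earlier version of their work with Buron [2]. These papers study the complexity of computing, counting and enumerating classes. They do not bound the error with respect to the underlying DB.

It is well known that filling each gap with its best guess distorts the data [16], and that maximizing a likelihood over the missing values can be inconsistent [11]. Bertsimas, Delarue and Pauphilet [5] prove that mode imputation is inconsistent for prediction. Such objections apply to the most probable *world*. Optimal *classes* couple the rows, and by Corollary 8 they do become consistent with enough data. Most probable count tables also occur in collective graphical models [15]. Imputation by matching distributions is studied for continuous data in [4, 14].

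The scale $e^H$ is familiar from the resolvability theory of Han and Verdú [9]: with far fewer points, no empirical distribution is close to $p$ in total variation. That obstruction applies equally to $D$ and to a random world, and its distinguishing test depends on the sample. Our lower bound concerns a query fixed in advance, which a random world answers well.

The ratio $U/n$ is the Good–Turing estimate of the missing mass [8]. Appendix E uses the method of types [6], and the behaviour in Theorem 13 resembles freezing in Derrida's random energy model [7]. The path decomposition in Appendix C is the usual optimality argument for convex-cost flows [3].

## 8 Conclusions

For regular MGs, optimal classes reproduce the duplicated part of the underlying DB, and replace the rest with tuples that are systematically too probable. Neither a different standard distance nor exact computation of an MP-class changes the worst error by more than $o(n)$. When many tuples are unduplicated, a single sampled world has far smaller worst-case error on fixed count queries.

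Two questions remain open. One is to find the sample size at which optimal classes reach the $O(\sqrt n)$ error of Remark 6. The other is to extend Theorem 13 to dependent attributes.

## A Appendix: Auxiliary Results

We use the following Chernoff bound. If $Z$ is a sum of independent $[0,1]$-valued variables with $\mathbb EZ\le\nu$, then $\mathbb Ee^Z\le e^{(e-1)\nu}$, and so

$$\Pr[Z\ge2\nu+x]\le e^{-x}.\tag{1}$$

### A.1 Marginal Costs

Subtracting an affine function from $f$ changes the distance by a constant. So we may assume that $f$ is minimal at $1$. Up to a common positive factor, the $j$-th copy of $t$ adds to the distance the amount

$$\Delta_t(j)=\text{slope of $f$ on }\Big[\frac{j-1}{\lambda_t},\frac j{\lambda_t}\Big]\qquad\text{or}\qquad\Delta_t(j)=|j-\lambda_t|^\alpha-|j-1-\lambda_t|^\alpha .$$

It is nondecreasing in $j$. If $k$ is an MC-class, and replacing one copy of $t$ by $t'\ne t$ gives another class, then

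$$\Delta_t(k_t)\le\Delta_{t'}(k_{t'}+1).\tag{2}$$

**Lemma 15.** There is a constant $\lambda_0\in(0,1]$ such that, for all $j\ge1$:

(a) $\Delta_t(j)<0$ if $j\le\lambda_t$. Also, $\Delta_t(j)\ge0$ if $j\ge\lambda_t+1$ or $\lambda_t\le\lambda_0$.

(b) $\Delta_{t'}(1)<\Delta_t(j)$ if $\lambda_t<\min\{1,\lambda_{t'}\}$.

(c) $\Delta_{t'}(1)<\Delta_t(j)$ if $(j-1)/\lambda_t\ge\max\{1,1/\lambda_{t'}\}$.

**Proof:** The function $f$ strictly decreases on $[0,1]$ and then increases to infinity. This gives (a), with $\lambda_0$ chosen so that $f(1/\lambda_0)\ge f(0)$. Parts (b) and (c) follow from the strict monotonicity of slopes.

In the second case, (a) holds with $\lambda_0=1/2$. The function $|1-\lambda|^\alpha-\lambda^\alpha$ equals $1$ at $0$, strictly decreases on $[0,1]$, and is nonincreasing afterwards. This gives (b). In (c) we have $\Delta_t(j)\ge1>\Delta_{t'}(1)$. ■

### A.2 Class Probabilities

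For a set $S$ of rows, let $P_S(k)$ be the probability that the blocks in $S$ produce the bag $k$. Put $P_S^{\max}:=\max_kP_S(k)$.

**Lemma 16.** Let $k$ be an MP-class, and attach to each of its worlds $W$ a set $S(W)$ of rows. Suppose that the pair formed by $S(W)$ and the bag of $W$ on $S(W)$ takes at most $F$ values. Then one of these values $(S,k')$ satisfies $P_S(k')\ge P_S^{\max}/F$.

**Proof:** Some value has $P_{[n]}(k)\le F\,P_S(k')\,P_{[n]\setminus S}(k-k')$. Since $k$ is most probable, also $P_{[n]}(k)\ge P_S^{\max}P_{[n]\setminus S}(k-k')$. The common factor is positive, and we cancel it. ■

Put $b(t):=\min\{1,\lambda_t\}$, $\;b^k:=\prod_tb(t)^{k_t}$ and $z_i:=\sum_tM_i(t)b(t)$.

**Lemma 17.** Consider a MAR MG with $p>0$, and let $K:=2+2\ln|T|$. With probability at least $1-1/|T|$, all sets $S$ of rows and all bags $k$ of size $|S|$ satisfy

$$\frac{P_S(k)}{P_S^{\max}}\le(8K)^n\frac{b^k}{\prod_{i\in S}z_i}.$$

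**Proof:** Let $y$ be an observed tuple with block $B$. Under MAR, $\Pr[Y=y\mid X=t]$ is the same for all $t\in B$, and so equals $\Pr[Y=y]/p(B)$. Hence $M_i(t)=p(t)/p(B_i)$ on $B_i$. Summing over $y$ also gives, for each $t$,

$$\mathbb E\big[\mathbf 1\{t\in B_i\}/p(B_i)\big]=1.\tag{3}$$

Put $r_i:=\min\{1,np(B_i)\}$ and $N_{it}:=M_i(t)\,r_i/b(t)$. If $\lambda_t\ge1$, then $N_{it}=M_i(t)$. If $\lambda_t<1$, then

$$N_{it}=\mathbf 1\{t\in B_i\}\min\{1,1/(np(B_i))\}.$$

By (3), (1) and a union bound, with the stated probability $\sum_iN_{it}\le K$ for all $t$ with $\lambda_t<1$. Assume this event.

*Upper bound on $P_S(k)$.* The quantity $P_S(k)\prod_{i\in S}r_i/b^k$ is the sum of $\prod_{i\in S}N_{it_i}$ over the assignments $(t_i)_{i\in S}$ with bag $k$. Fix the set of rows that receive tuples with $\lambda_t<1$, in one of at most $2^n$ ways.

The sum over assignments to these rows is at most $\prod_{t:\lambda_t<1}(\sum_iN_{it})^{k_t}\le K^n$. The sum over assignments to the other rows is at most $1$, since each $M_i$ is a distribution. Thus

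$$P_S(k)\prod_{i\in S}r_i\le(2K)^nb^k.\tag{4}$$

*Lower bound on $P_S^{\max}$.* The product $\prod_{i\in S}z_i$ is the expectation of $\prod_{i\in S}b(t_i)$ for a random assignment. Let $S_0:=\{i\in S:r_i<1\}$. Group the assignments by their individual tuples on $S_0$ and their bag $k'$ on $S\setminus S_0$. Each group produces a single bag, so it has probability at most $P_S^{\max}$. Therefore

$$\prod_{i\in S}z_i\le P_S^{\max}\cdot\prod_{i\in S_0}\Big(\sum_{t\in B_i}b(t)\Big)\cdot\sum_{|k'|=|S\setminus S_0|}b^{k'} .$$

The middle factor is $\prod_{i\in S}r_i$. The last is at most $2^n\prod_t(1-b(t)/2)^{-1}\le4^n$, because $1-x/2\ge2^{-x}$ on $[0,1]$ and $\sum_tb(t)\le n$. Combining this with (4) proves the lemma. ■

**Lemma 18.** Consider regular MGs. Let $\tau,\rho$ be deterministic, with $\rho/\ln d\to\infty$, and suppose that $z_1\ge ne^{-\tau+\rho}$ w.h.p. Then w.h.p. every MP-class has $o(n)$ tuples with $\sigma>\tau$.

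**Proof:** Call row $i$ good if $z_i\ge ne^{-\tau+\rho}$. Almost all rows are good. For a world $W$ of an MP-class $k$, let $S(W)$ be the set of good rows that hold a tuple with $\sigma>\tau$. Such tuples have $b(t)\le ne^{-\tau}$.

As $k$ has at most $2^n$ sub-bags, Lemma 16 applies with $F=4^n$. For the resulting $S$, Lemma 17 gives $4^{-n}\le(8K)^ne^{-\rho|S|}$. Since $K=O(d)$, we get $|S|=o(n)$. The number of tuples of $k$ with $\sigma>\tau$ is at most $|S|$ plus the number of bad rows. ■

### A.3 Surprisal inside a Block

In a regular MG, changing one attribute changes $\sigma$ by at most $w:=(\Gamma+1)\ln(1/\eta)$.

**Lemma 19.** For regular MGs and deterministic $a,s$:

(a) Every interval of length $\ell\ge1$ contains $\sigma(X)$ with probability $O(\ell/\sqrt d)$.

(b) If $a\ge H-O(\sqrt d)$, then $M_1(\sigma\le a)\ge d^{-1/8}$ w.h.p. If $a\le H+O(\sqrt d)$, then $\Pr[\sigma(X)>a]=\Omega(1)$.

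(c) There are constants $c_0,C_0>0$ such that, if $d^{3/5}\le s\le c_0d$ and $|a-H|\le s$, then w.h.p.

$$M_1(a-w<\sigma\le a)\ \ge\ e^{-C_0s^2/d}\ \ge\ d\,\max_tM_1(t).$$

**Proof:** Let $(X,Y)$ be the first row. Let $\mathcal N_j$ be the set of attributes within distance $2$ of $A_j$ in the undirected graph on the attributes. Choose greedily a set $J$ of $\Omega(d)$ skewed attributes with pairwise disjoint $\mathcal N_j$. Let $\mathcal F$ consist of $Y$ and the true values outside $J$.

No local distribution involves two attributes of $J$, and by MAR those of the indicators involve none. So, given $\mathcal F$, the missing values in $J$ are independent, and

$$\sigma(X)=m+\sum_{j\in J}\xi_j,\qquad m:=\mathbb E[\sigma(X)\mid\mathcal F].$$

Here the $\xi_j$ are conditionally independent and centred, with ranges of length at most $w$. By Definition 4(c), $\mathbb E(m-H)^2\le\Gamma d$.

Call $j\in J$ *active* if $A_j$ is missing and the other attributes of $\mathcal N_j$ agree with a fixed pair of tuples witnessing skewness. Each value of a missing $A_j$ has conditional probability at least $\eta e^{-w}$. So, for active $j$, the conditional variance of $\xi_j$ is at least a positive constant.

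Being active prescribes values for boundedly many nodes, and these sets of nodes are disjoint for different $j$. In topological order, each node takes its prescribed value with conditional probability at least $\eta$. The number of active $j$ therefore dominates a binomial variable of mean $\Omega(d)$. Hence, with probability $1-e^{-\Omega(d)}$, there are $\Omega(d)$ active attributes and

$$V:=\operatorname{Var}(\sigma(X)\mid\mathcal F)=\Theta(d).$$

On that event, the Berry–Esseen theorem gives, uniformly in $a$,

$$\Pr[\sigma(X)\le a\mid\mathcal F]=\Phi\big((a-m)/\sqrt V\big)+O(d^{-1/2}),\tag{5}$$

where $\Phi$ is the standard normal distribution function. Also, for deterministic $E\subseteq T$, Markov's inequality conditional on $Y$ shows that w.h.p.

$$M_1(E)\ge d^{-1/16}\Pr[X\in E\mid\mathcal F].\tag{6}$$

(a) Subtract two instances of (5) and take expectations.

(b) In the first case, $(a-m)/\sqrt V$ is bounded below in probability. So (5) exceeds $d^{-1/16}$ w.h.p., and (6) applies. In the second case, with probability at least $1/2$ we have both $|m-H|\le2\sqrt{\Gamma d}$ and $V=\Theta(d)$. Then (5) is bounded away from $1$.

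(c) W.h.p. $|a-m|\le2s$ and $V=\Theta(d)$. Condition on such an $\mathcal F$, and let $\Lambda(\beta):=\ln\mathbb E[e^{\beta(\sigma(X)-m)}\mid\mathcal F]$. The derivative $\Lambda''(\beta)$ is the sum of the variances of the exponentially tilted $\xi_j$. For $|\beta|\le1$ it lies between $e^{-w}V$ and $w^2d$. Thus $c_1\beta^2d\le\Lambda(\beta)\le C_1\beta^2d$ on that range, for constants $c_1,C_1>0$.

For $|\beta|\le1/2$, the Paley–Zygmund inequality now gives

$$\Pr\big[\beta(\sigma(X)-m)\ge c_1\beta^2d-\ln2\;\big|\;\mathcal F\big]\ge\tfrac14e^{-4C_1\beta^2d}.$$

Take $\beta=\pm3s/(c_1d)$, which is allowed if $c_0\le c_1/6$. Since $s^2/d\to\infty$, both events $\sigma(X)>a$ and $\sigma(X)\le a$ have conditional probability $e^{-O(s^2/d)}$.

Draw two conditionally independent copies of $X$, and turn the first into the second one attribute at a time. Each of the $d+1$ hybrids has the conditional law of $X$. If the first copy has $\sigma>a$ and the second has $\sigma\le a$, some hybrid has $\sigma\in(a-w,a]$. This interval therefore has conditional probability at least $e^{-O(s^2/d)}/(d+1)$. Apply (6), and absorb the polynomial factors using $s^2/d\ge d^{1/5}$. This proves the first inequality and fixes $C_0$.

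Finally, w.h.p. $\Omega(d)$ attributes of $J$ are missing. Whatever the values outside $J$, each of them takes any given value with conditional probability at most $1/(1+e^{-w})$. So $\max_tM_1(t)=e^{-\Omega(d)}$, and the second inequality holds after decreasing $c_0$. ■

## B Appendix: Proof of Proposition 9

Take $c_0,C_0$ from Lemma 19(c), and let $E:=\{t:a-w<\sigma(t)\le a\}$. Call row $i$ good if $M_i(E)\ge e^{-\gamma}\ge d\max_tM_i(t)$. Each row is good w.h.p. Note that $\gamma\ge C_0d^{1/5}$.

**MP-classes.** Since $a\ge\ln n$, we have $b(t)\ge ne^{-a}$ on $E$. So good rows have $z_i\ge ne^{-a-\gamma}$. Apply Lemma 18 with $\tau=a+2\gamma$ and $\rho=\gamma$.

**MC-classes.** Fix an integer $L$. Each good row draws $L$ independent *candidates* from $M_i(\cdot\mid E)$. Two candidates of the same row coincide with probability at most $1/d$.

For $t\in E$, a specified candidate of row $i$ exists and equals $t$ with probability at most

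$$e^\gamma\,\mathbb E M_i(t)=e^\gamma p(t)\le e^{\gamma-a+w}\le e^{w-\gamma}/n .$$

Rows are independent, so a given row shares a candidate with another row with probability at most $L^2e^{w-\gamma}=o(1)$. Hence almost all rows have $L$ distinct candidates that belong to no other row.

A world contains at most $n$ distinct tuples, so it contains all the candidates of at most $n/L$ of these rows. Each of the remaining ones has a candidate $t'$ that does not occur in the world.

In a world of an MC-class, such a row must hold a tuple $t$ with $\sigma(t)\le a$. Otherwise $\lambda_t<\min\{1,\lambda_{t'}\}$, and Lemma 15(b) contradicts (2). So at most $n/L+o(n)$ tuples have $\sigma>a$, and $L$ is arbitrary. ■

## C Appendix: Proofs of Theorem 7 and Corollary 8

By passing to subsequences, we may assume that $(\ln n-H)/\sqrt d$ converges in $[-\infty,+\infty]$. Put $\omega:=d^{1/4}$, and define the *heavy* and the *borderline* tuples by

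$$T_h:=\{\sigma\le\ln n-\omega\},\qquad T_b:=\{\ln n-\omega<\sigma\le\ln n+\omega\}.$$

Let $T':=T_h\cup T_b$. We have $|T_h|\le ne^{-\omega}$, and $p(T_b)=O(d^{-1/4})$ by Lemma 19(a). Since $\mathbb E|k^D_t-\lambda_t|\le\sqrt{\lambda_t}$,

$$\mathbb E\sum_{t:\lambda_t>\lambda_0}\big(|k^D_t-\lambda_t|+1\big)=O\Big(\sum_{t:\lambda_t>\lambda_0}\sqrt{\lambda_t}\Big)=O\big(ne^{-\omega/2}+np(T_b)\big)=o(n).\tag{7}$$

**Unduplicated Tuples.** A row with true tuple outside $T'$ has a duplicate with probability at most $e^{-\omega}$. A row with a heavy true tuple has none with probability at most $\exp(-e^\omega/2)$. Also, $\Pr[\sigma(X)\le H-d^{3/5}]=o(1)$ by Chebyshev's inequality. So each of $U$, $k^D(T\setminus T_h)$ and $k^D(Q^\dagger)$ is w.h.p. $n\Pr[\sigma(X)>\ln n]+o(n)$.

The error of $k$ on any query is at most $\sum_t(k^D_t-k_t)^+$. Part (b) therefore follows from

$$\sum_{t\in T_h}(k^D_t-k_t)^+=o(n).\tag{8}$$

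**Proof of (8) for MC-classes.** Take a world of the class. For each row, draw an arc from its tuple in that world to its true tuple. Decompose the arcs into cycles and paths, with $(k_t-k^D_t)^+$ paths starting at each $t$ and $(k^D_t-k_t)^+$ ending there.

Restoring the true tuples along one path from $t$ to $t'$ replaces one copy of $t$ by $t'$. By (2) and Lemma 15(a), at least one of the following holds.

- $k_{t'}+1>\lambda_{t'}$. Then at most $|k^D_{t'}-\lambda_{t'}|+1$ paths end at $t'$.
- $\lambda_t>\lambda_0$ and $k_t<\lambda_t+1$. Then at most $|k^D_t-\lambda_t|+1$ paths start at $t$.

So the number of paths ending in $T_h$ is at most twice the sum inside the expectation in (7). This proves (8).

**Proof of (8) for MP-classes.** If $(\ln n-H)/\sqrt d\to-\infty$, then $k^D(T_h)=o(n)$ and we are done. So assume $\ln n\ge H-O(\sqrt d)$.

Call row $i$ good if $M_i(T_h)\ge d^{-1/8}$ and $M_i(T_b)\le d^{-1/5}$. Each row is good w.h.p., by Lemma 19(b) and Markov's inequality. Good rows have $z_i\ge d^{-1/8}$. Lemma 18, with $\tau=\ln n+\omega$ and $\rho=\omega/2$, shows that $k(T\setminus T')=o(n)$.

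Let $S(W)$ be the set of good rows that hold a tuple of $T'$ in $W$. The pair in Lemma 16 is determined by the $o(n)$ omitted rows and a sub-bag of $k$ of size $o(n)$. So $F=e^{o(n)}$. We obtain a set $S$ of $n-o(n)$ good rows and a bag $k'\le k$ over $T'$ with $P_S(k')\ge e^{-o(n)}P_S^{\max}$.

There are at most $\binom{n+|T_h|}{n}=e^{o(n)}$ bags of size $|S|$ over $T_h$. Hence

$$P_S^{\max}\ge e^{-o(n)}\prod_{i\in S}M_i(T_h)\ge e^{-o(n)}\prod_{i\in S}M_i(T').$$

Let $\kappa$ be the random bag obtained when the rows of $S$ draw independently from $M_i(\cdot\mid T')$. We have shown that $\Pr[\kappa=k'\mid D^\star]\ge e^{-o(n)}$.

Put $\phi(k):=\sum_{t\in T_h}(\lambda_t-k_t)^+$. Changing one row changes $\phi$ by at most $1$. By McDiarmid's inequality [12], $\phi(\kappa)$ exceeds its conditional mean by $x$ with probability at most $e^{-2x^2/n}$. Therefore

$$\phi(k)\le\phi(k')\le\mathbb E[\phi(\kappa)\mid D^\star]+o(n).$$

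We can generate $\kappa$ from a random world: delete the rows outside $S$, and redraw from $M_i(\cdot\mid T')$ those whose tuple is outside $T'$. Only the deletions remove heavy tuples. So

$$\mathbb E[\phi(\kappa)\mid D^\star]\le\mathbb E[\phi(k^D)\mid D^\star]+o(n),$$

which is $o(n)$ w.h.p. by (7). Thus $\phi(k)=o(n)$, and a second use of (7) gives (8).

**Part (a).** If $(\ln n-H)/\sqrt d\to+\infty$, then $U=o(n)$, and (a) follows from (b). Otherwise $|\theta-H|\le d^{3/5}$ for large $d$. Take $s=2d^{3/5}$ and $a=\theta-\omega/2$ in Proposition 9. Then $\gamma=O(d^{1/5})=o(\omega)$, so $a\ge\ln n+2\gamma$ and $a+2\gamma\le\theta$. Hence $k(Q^\dagger)=o(n)$. ■

**Proof of Corollary 8.** By Chebyshev's inequality, $\Pr[\sigma(X)>\ln n]$ tends to $0$ if the ratio tends to $+\infty$, and to $1$ if it tends to $-\infty$. If the ratio does not tend to $+\infty$, Lemma 19(b) bounds this probability away from $0$ along a subsequence. Apply Theorem 7 in each case. ■

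## D Appendix: Proof of Theorem 11

Let $c':=\min\{c_0,1/(4C_0),1/2\}$, $s:=c'\delta d$ and $a:=H-s$. Then $2\gamma\le s/2$ and $a-\ln n\ge s$. By Proposition 9, almost all tuples of an optimal class have $\sigma\le H-s/2$.

Since $0\le\sigma\le d\ln(1/\eta)$, the total surprisal of the class is at most $n(H-s/2)+o(nd)$. That of $D$ is w.h.p. $nH+o(nd)$.

By the factorization of $p$, total surprisal is a linear combination of the local answers, with coefficients in $[0,\ln(1/\eta)]$. So the errors on the local queries sum to at least $ns/(3\ln(1/\eta))$. There are at most $d\,\eta^{-\Gamma-1}$ local queries, which gives the claim. ■

## E Appendix: Proof of Theorem 13

### E.1 Most-Compliant Classes

Fix $u\in(u_R,\pi)$ and write $q=q(u)$, so that $h(q)>R$. Each row draws $L$ candidates by filling its missing cells with independent Bernoulli$(u)$ bits. Unconditionally, a candidate consists of $d$ independent Bernoulli$(q)$ bits.

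W.h.p. the candidates of a given row are distinct and have density $q+o(1)$. They then coincide with a candidate of another row with probability at most $L^2ne^{-d(h(q)-o(1))}=o(1)$. As in Appendix B, in every world almost all rows have in their block an unused tuple $t'$ of density $q+o(1)$. For this tuple,

$$1/\lambda_{t'}=\exp\big(d\,[h(q)-R+\mathrm{kl}(q)+o(1)]\big)>1 .$$

By (2) and Lemma 15(b), in an MC-class these rows hold tuples of density at most $q+o(1)$. Letting $u\downarrow u_R$ gives the upper bound $q(u_R)+o(1)$.

If $u_R=0$, the observed ones give the matching lower bound. Otherwise $h(q(u_R))=R$. Fix $q_1\in(0,q(u_R))$. For $u$ close enough to $u_R$ there is $\beta$ with

$$h(q)-R+\mathrm{kl}(q)<\beta<\mathrm{kl}(q_1).$$

By (2) and Lemma 15(c), a row with an unused $t'$ as above can hold $t$ only if $k_t<1+e^{\beta d}\lambda_t$. There are at most $e^{dh(q_1)}$ tuples of density at most $q_1$, and their total probability is at most $e^{-d\,\mathrm{kl}(q_1)}$. So the number of such rows holding one of them is at most

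$$e^{dh(q_1)}+ne^{d(\beta-\mathrm{kl}(q_1))}=o(n).$$

This proves (a).

### E.2 Most-Probable Classes

For $u\in[0,1]$, define

$$\Psi(u):=\varepsilon\,\mathrm{kl}(u)+\min\{\varepsilon h(u),\,(h(q(u))-R)^+\}.$$

We first show that the rate is the minimizer of $\Psi$, whenever that is unique.

Let $S$ be the set of rows whose numbers of missing cells and of observed ones are within $d^{2/3}$ of their means. W.h.p. $|S|=n-o(n)$. For $v\in\{0,\dots,d\}$, let $u(v)\in[0,1]$ minimize $|q(u)-v/d|$. The error terms below are uniform in $v$ and in the row.

**Upper Bound.** Suppose a block in $S$ contains a tuple with $v$ ones, and write $u=u(v)$. By Stirling's formula, the block has $e^{d(\varepsilon h(u)+o(1))}$ such tuples. They are equally likely, with total probability

$$e^{-d(\varepsilon\,\mathrm{kl}(u)+o(1))}.\tag{9}$$

By symmetry among the attributes, the expected number of rows of $S$ whose block contains a given $t$ with $v$ ones is at most

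$$ne^{d(\varepsilon h(u)+o(1))}\Big/\binom dv=e^{d(R+\varepsilon h(u)-h(q(u))+o(1))}.$$

By (1), w.h.p. the actual number is at most twice this bound plus $d$, for all $2^d$ tuples. Hence

$$\sum_{i\in S}M_i(t)\le\exp\big(-d\,[\varepsilon\,\mathrm{kl}(u)+\min\{\varepsilon h(u),h(q(u))-R\}-o(1)]\big).\tag{10}$$

Let $k'$ be a bag of size $|S|$ that has $s_v$ tuples with $v$ ones. There are at most $(d+1)^n$ ways to decide how many ones each row receives. Once this is fixed, consider the probability that the rows assigned to $v$ produce their part of $k'$. It is at most the $s_v$-th power of (9), and also at most the $s_v$-th power of the bound in (10). Taking the smaller gives

$$P_S(k')\le\exp\Big(-d\sum_vs_v\Psi(u(v))+o(nd)\Big).\tag{11}$$

**Lower Bound.** Fix $u\in(0,1)$ and $v=\lfloor q(u)d\rfloor$. By (9), all rows of $S$ receive $v$ ones with probability $e^{-nd(\varepsilon\,\mathrm{kl}(u)+o(1))}$. The number of resulting bags is at most the number of assignments, $e^{nd(\varepsilon h(u)+o(1))}$. It is also at most

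$$\binom{n+\binom dv}{n}\le\Big(e+\frac en\binom dv\Big)^n=e^{nd((h(q(u))-R)^++o(1))}.$$

So one bag has probability at least $e^{-nd(\Psi(u)+o(1))}$. By continuity, $P_S^{\max}\ge e^{-nd(\min\Psi+o(1))}$.

Apply Lemma 16 with $S(W)=S$ and $F=2^n$. By (11), every MP-class has a sub-bag of size $|S|$ with

$$\sum_vs_v\big(\Psi(u(v))-\min\Psi\big)=o(n).$$

Thus a unique minimizer of $\Psi$ is the imputation rate.

**The Minimizer.** Put $G(u):=\varepsilon\,\mathrm{kl}(u)+h(q(u))$. Then $\Psi=\min\{\Psi_1,\Psi_2\}$, where

$$\Psi_1:=\varepsilon(\mathrm{kl}+h),\qquad\Psi_2:=\max\{\varepsilon\,\mathrm{kl},\,G-R\}.$$

The function $\Psi_1$ is affine and strictly increasing, with $\Psi_1(0)=-\varepsilon\ln(1-\pi)$.

Write $q=q(u)$. Concavity gives $q(1-q)>\varepsilon u(1-u)$, so

$$G''(u)=\frac\varepsilon{u(1-u)}-\frac{\varepsilon^2}{q(1-q)}>0 .$$

Also $G'(0^+)=-\infty$ and $G'(\pi)>0$. The equation $G'(u)=0$ is the one that defines $u_0$, which therefore exists and is unique.

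Now $\Psi_2$ is strictly convex. It equals the decreasing function $\varepsilon\,\mathrm{kl}$ on $[0,u_R)$, and equals $G-R$ on $[u_R,\pi]$. Its unique minimizer is thus $\max\{u_0,u_R\}$. The minimum value is $G(u_0)-R$ while $u_R\le u_0$, and $\varepsilon\,\mathrm{kl}(u_R)$ afterwards.

This value is continuous and strictly decreasing in $R$, and tends to $0$ as $R\to h(\pi)$. At $R=0$ it is $G(u_0)>\Psi_1(u_0)>\Psi_1(0)$, because $h(q(u))>\varepsilon h(u)$ by concavity. So it equals $\Psi_1(0)$ at exactly one point $R_c$. The unique minimizer of $\Psi$ is $0$ for $R<R_c$, and $\max\{u_0,u_R\}$ for $R>R_c$. ■

## References

[1] Bertossi, L. and Toumani, F. Databases with Missing Values that are Governed by Missingness Mechanisms. arXiv:2609.26692, 2026.

[2] Bertossi, L., Toumani, F. and Buron, M. Database Querying under Missing Values Governed by Missingness Mechanisms. arXiv:2604.06520, 2026.

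[3] Ahuja, R. K., Magnanti, T. L. and Orlin, J. B. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[4] Basteri, A., Ciliberto, C. and Rudi, A. Distributionally Faithful Imputation via Positive Semi-Definite Kernel Density Estimation. arXiv:2607.07767, 2026.

[5] Bertsimas, D., Delarue, A. and Pauphilet, J. Simple Imputation Rules for Prediction with Missing Data: Contrasting Theoretical Guarantees with Empirical Performance. arXiv:2104.03158.

[6] Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. 2nd Ed., Wiley, 2006.

[7] Derrida, B. Random-Energy Model: An Exactly Solvable Model of Disordered Systems. *Physical Review B*, 1981, 24:2613–2626.

[8] Good, I. J. The Population Frequencies of Species and the Estimation of Population Parameters. *Biometrika*, 1953, 40:237–264.

[9] Han, T. S. and Verdú, S. Approximation Theory of Output Statistics. *IEEE Transactions on Information Theory*, 1993, 39(3):752–772.

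[10] Irving, R. W. and Jerrum, M. R. Three-Dimensional Statistical Data Security Problems. *SIAM Journal on Computing*, 1994, 23(1):170–184.

[11] Little, R. J. A. and Rubin, D. B. On Jointly Estimating Parameters and Missing Data by Maximizing the Complete-Data Likelihood. *The American Statistician*, 1983, 37(3):218–220.

[12] McDiarmid, C. On the Method of Bounded Differences. In *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, pp. 148–188.

[13] Mohan, K. and Pearl, J. Graphical Models for Processing Missing Data. *Journal of the American Statistical Association*, 2021, 116(534):1023–1037.

[14] Muzellec, B., Josse, J., Boyer, C. and Cuturi, M. Missing Data Imputation using Optimal Transport. Proc. ICML, 2020.

[15] Sheldon, D., Sun, T., Kumar, A. and Dietterich, T. G. Approximate Inference in Collective Graphical Models. Proc. ICML, 2013.

[16] van Buuren, S. *Flexible Imputation of Missing Data*. 2nd Ed., CRC Press, 2018.
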